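# Secure Aggregation over Semi-Honest Servers with Unreliable Links: How Many Clients Can Be Malicious?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server secure aggregation, $E$ clients learn the sum of their gradients through $H$ servers that cannot talk to each other. Each client may lose $s\ge1$ of its links. Existing results for this network assume that every client follows the protocol. We ask how many clients may deviate if all honest clients must still obtain one common sum of admissible gradients, privately and without abort. We consider synchronous multi-round protocols whose only setup is pairwise client keys. A rushing, computationally unbounded adversary controls $T_c$ clients, reads $T_h$ semi-honest servers, and chooses the failed links anew in each phase. For $N=E-T_c\ge2$, we prove that the task is achievable with statistical security if and only if $H>\lfloor 2E/N\rfloor s$ and, when $T_c\ge E/2$, also $H>(\lfloor E/N\rfloor+\lceil E/N\rceil-1)s+T_h$. In particular, any honest fraction above $2s/(H-T_h)$ suffices. If the failed links never change, the same conditions are exact up to $s$ in the value of $T_h$. These are feasibility results, and the scheme is not communication efficient.

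**Index Terms:** Secure aggregation, federated learning, straggling links, Byzantine clients, guaranteed output delivery.

## I. Introduction

In federated learning, clients train a shared model by repeatedly adding up their local gradients. Secure aggregation hides the summands, and using several servers removes the need to trust any one of them. Liang, Li, Ding and Wu [1] studied this arrangement when the client–server links are unreliable. Their Lagrange Coding with Mask (LCM) scheme delivers the sum to every client although each client hears a different set of servers. Its communication loads do not depend on the number $T_c$ of colluding clients, which can be as large as $E-2$.

The colluding clients of [1] follow the protocol. If one of them uploads values that do not lie on a low-degree polynomial, two honest clients who interpolate from different servers may end up with different models. The natural repair is to let the servers compare their shares. In this network, however, servers can communicate only through clients. A server cut off from the honest clients has no way to tell that it is hearing only liars.

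Related work covers other settings. The authors of [2], [3] treat straggling links with a single receiver and with clients that follow the protocol. The systems in [4]–[6] handle malicious clients, but their servers communicate directly. The authors of [7] use one possibly malicious server and allow a small fraction of malicious users. Link failures among directly connected parties are studied in [8], [9], and mixed active and passive corruption in [10]. Clients with reliable pairwise channels and no servers can broadcast only if $T_c<E/3$ [11]. Even with broadcast, they cannot toss a fair coin if $T_c\ge E/2$ [12]. The closest work is that of Considine *et al.* [13], extending [14]. They show that broadcast channels among all groups of $b$ parties give global broadcast exactly when $2E/N<b+1$. That result involves neither privacy nor fairness.

In this paper, we determine when aggregation in the network of [1] can withstand malicious clients. Our contributions are as follows.

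- We give a necessary and sufficient condition on $(E,H,s,T_c,T_h)$, for semi-honest servers, pairwise client keys, and link failures that may change in each phase. With an honest majority, $T_h$ plays no role. Without one, $T_h$ and $T_c$ trade off against each other, unlike in [1].
- We propose a scheme called Checked Lagrange Sharing (CLS) for the case of a malicious majority. Gradients are first split among clients that are central in a public trust graph, and only these clients deal shares to the servers. This detour is what meets the exact threshold.
- We prove two converse bounds that together match the scheme. A protocol with $R$ phases that violates either bound has error $\Omega(1/R)$.

## II. Problem Setup

### A. Federated Learning with Multiple Servers

There are $E$ clients and $H$ servers, and we write $[E]=\{1,\dots,E\}$. Client $i$ holds a gradient $\boldsymbol g_i\in\mathcal V$. Here $\mathbb F$ is a finite field and $\mathcal V\subseteq\mathbb F^p$ is a public set of *admissible* gradients with $\boldsymbol 0\in\mathcal V$. For example, $\mathcal V$ may be the set of quantized vectors of bounded norm. Every client wants $\boldsymbol g_D=\sum_i\boldsymbol g_i$.

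Each node has a private random tape. As in LCM, each pair of clients shares an independent uniform key, which may be as long as needed. There is no other setup.

### B. Network Model

Each client has a private, authenticated link to each server, and there are no other links. Time is divided into synchronous *phases*, alternately uplink and downlink. Each phase has a failure table $\mathbf T\in\{0,1\}^{E\times H}$ with at most $s$ zeros in the row of each honest client, where $s\ge1$. A message between Client $i$ and Server $j$ is lost if $\mathbf T_{ij}=0$. The table may change from phase to phase. Corollary 3 treats a single fixed table, as used in [1].

### C. Malicious Behavior and Privacy Leakage

**Threat Model.** A computationally unbounded adversary initially selects at most $T_c\le E-2$ *malicious* clients and at most $T_h\le H$ *curious* servers. It controls the malicious clients, whose links need not fail. All servers follow the protocol, but the adversary reads the tapes and messages of the curious ones. The adversary is rushing. In each phase, it first sees the messages addressed to malicious clients and curious servers, and then chooses the failure table and its own messages.

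**Definition 1.** A protocol is *$\varepsilon$-robust* if the following two conditions hold.

(R1) For each adversary there is a simulator such that, for all honest inputs, the joint law of the adversary's view and the honest outputs is within total variation $\varepsilon$ of the following ideal experiment. Without seeing the honest inputs, the simulator chooses $\boldsymbol g_i\in\mathcal V$ for each malicious client. Every honest client outputs $\boldsymbol g_D$. The simulator is told $\boldsymbol g_D$ if some client is malicious, and then produces a view.

(R2) If the malicious clients never send anything, then with probability at least $1-\varepsilon$ all honest clients output the sum of the honest inputs.

Condition (R1) is the standard notion of security with guaranteed output delivery. It prevents the adversary from splitting the model, excluding an honest client, or adapting its contribution to the honest gradients. It also hides even $\boldsymbol g_D$ from the curious servers when no client is malicious. Condition (R2) says that absent clients contribute nothing.

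### D. Problem Formulation

**Definition 2.** The tuple $(E,H,s,T_c,T_h)$ is *achievable* if, for every $\mathbb F,p,\mathcal V$, there are $2^{-\kappa}$-robust protocols for $\kappa=1,2,\dots$ whose number of phases is polynomial in $\kappa$.

The problem is to find all achievable tuples. Throughout, we write

$$
N=E-T_c,\qquad m=\Big\lfloor\frac{2E}{N}\Big\rfloor,\qquad d=\Big\lfloor\frac EN\Big\rfloor+\Big\lceil\frac EN\Big\rceil-1 .
$$

## III. Main Results

The following lemma shows that the servers can supply the clients with the usual channels.

**Lemma 1.** *If $H>ms$, then for any $T_h$ the clients can emulate, with no error and in a fixed number of phases:*

1. *a private channel between any two clients;*
2. *broadcast, in which all honest clients obtain the same string. This is the sender's string if the sender is honest, and the all-zero string if the sender is silent.*

*Proof.* See Appendix C. ∎

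The following theorem characterizes the achievable tuples.

**Theorem 1.** *In the model of Section II, $(E,H,s,T_c,T_h)$ is achievable if and only if*

$$
H>ms \tag{1}
$$

*and*

$$
T_c<E/2\quad\text{or}\quad H>ds+T_h. \tag{2}
$$

*Moreover, let $\mathcal V=\mathbb F^p$ and consider an $\varepsilon$-robust protocol with $R$ phases. If (1) fails, then $\varepsilon\ge \frac1{2(R+2)m+2}$. If (2) fails, then $\varepsilon\ge\frac{2}{9(4R+d+3)}$.*

*Proof.* The schemes are presented in Section IV, and CLS is analyzed in Appendix B. The lower bounds are proved in Appendix A. ∎

**Remark 1.** The number $d$ is the diameter bound for trust graphs found by Wan *et al.* [15] in their work on broadcast with signatures. Here it counts groups of $s$ servers. Evidence that a client has dealt correct shares weakens by $s$ servers along each edge of the trust graph.

Since $m\le 2E/N$ and $2E/N-2<d<2E/N$, we obtain the following.

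**Corollary 1.** *Let $T_h<H$. The tuple is achievable if $\frac NE>\frac{2s}{H-T_h}$. If $T_c\ge E/2$, it is achievable only if $\frac NE>\frac{2s}{H-T_h+2s}$.*

For instance, let $E=1000$, $H=20$, $s=1$ and $T_h=5$. By Theorem 1, $874$ malicious clients can be tolerated and $875$ cannot. At the collusion level $T_c=E-2$ of [1], with $E\ge4$, the condition becomes $H>\max\{Es,(E-1)s+T_h\}$.

In [1], a client may read every server that it is connected to. For a client with no failed link, this corresponds to $T_h=H$.

**Corollary 2.** *For $T_h=H$, the tuple is achievable exactly when $T_c<E/3$ and $H>2s$, or $E/3\le T_c<E/2$ and $H>3s$.*

This does not conflict with the bound $T_h\le H-2s-1$ of [1], because our decoders may use their keys.

**Corollary 3.** *Suppose that one failure table is chosen at the start and used in all phases. Then (1) and (2) remain sufficient, and (1) remains necessary. If $T_c\ge E/2$, then $H>(d-1)s+T_h$ is necessary. In particular, Corollary 2 holds unchanged.*

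*Proof.* A fixed table is a special case of our adversary. The necessary conditions are proved at the end of Appendix A. ∎

**Remark 2.** Our broadcast has cost exponential in $T_c$, and the polynomial degrees in CLS grow with $|\mathcal V|$. We make no claim about optimal communication loads.

## IV. Robust Aggregation Scheme

Assume (1), so that the channels of Lemma 1 are available.

### A. Honest Majority

We use the following result of Rabin and Ben-Or [16]; see also [17]. Given private channels and broadcast, any finite function with private outputs can be computed with guaranteed output delivery and statistical error $2^{-\kappa}$ in $\mathrm{poly}(\kappa)$ rounds. The adversary may be rushing, sees all broadcasts, and controls fewer than half of the parties.

If $T_c<E/2$, each client first broadcasts the bit $1$. The clients then compute the sum of those inputs that lie in $\mathcal V$ and whose owners broadcast $1$. The servers see only broadcast traffic and one-time-padded messages, so (R1) and (R2) hold for every $T_h$.

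### B. Checked Lagrange Sharing (CLS)

Now let $T_c\ge E/2$, so that $d\ge3$, and assume $H>ds+T_h$. CLS uses Shamir sharing [18], dispute control [19], and a polynomial test of shared inputs in the spirit of [4].

**Trust graph.** The honest clients maintain a common graph $\Gamma$ on $[E]$. Initially $\Gamma$ is complete and has a loop at each vertex. Edges, including loops, are deleted according to broadcast data. We will show that no edge with both ends honest is ever deleted.

A *core* is a set of $N$ pairwise adjacent clients, each having its loop. Call two cores neighbors if they intersect. Since $N\ge2$, the cores consisting of honest clients lie in one connected component $\mathcal W$ of this neighbor relation. Every core containing an honest client also lies in $\mathcal W$, so each honest client can identify $\mathcal W$.

A client is *central* if it belongs to a core in $\mathcal W$ and, for every $W\in\mathcal W$, it is within distance $d-2$ in $\Gamma$ of some member of $W$.

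**Lemma 2.** *Every core in $\mathcal W$ contains a central client.*

*Proof.* See Appendix D. ∎

Let $\mathcal C$ be the set of central clients, and let $\mathcal C_i$ be the set of those adjacent to $i$. By Lemma 2 some honest client is central, and it belongs to $\mathcal C_i$ for every honest $i$.

**Parameters.** Put $M=sE^2+1$, $D=ME$ and $D'=|\mathcal V|D$. Let $\mathbb K$ be a large finite extension of $\mathbb F$, and identify $\mathbb F^p$ with an $\mathbb F$-subspace of $\mathbb K$. Fix distinct nonzero $\alpha_1,\dots,\alpha_H\in\mathbb K$, and define

$$
Z(u)=\prod_{\boldsymbol v\in\mathcal V}(u-\boldsymbol v),\qquad \Phi\big(y,(u,w)\big)=Z(u)-yw .
$$

All messages have prescribed formats. A malformed or all-zero broadcast is read as $1$ if it is a challenge, and as $0$ otherwise.

The scheme runs $E^2$ *epochs* with fresh randomness, followed by one opening. Each epoch computes $\mathcal C$ from the current graph and then performs the following four steps.

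**Encoding at the clients.** Client $i$ draws $u_i(y)$ uniformly among the polynomials of degree at most $D$ with $u_i(0)=\boldsymbol g_i$. It sets

$$
f_i(y)=\big(u_i(y),\,Z(u_i(y))/y\big)\in\mathbb K^2[y],
$$

so that $\Phi(y,f_i(y))=0$. It draws pieces $f_{ic}$, $c\in\mathcal C_i$, of degree at most $D'$, uniformly subject to $\sum_c f_{ic}=f_i$. It sends $f_{ic}$ privately to $c$. A central client $c$ uses $f_{ic}=0$ if $c\notin\mathcal C_i$ or if no well-formed piece arrives from $i$.

**Dealing.** For each $i\in[E]$, a central client $c$ draws $F_{ic}(x,y)\in\mathbb K^2[x,y]$ uniformly subject to

$$
\deg_xF_{ic}\le T_h,\qquad \deg_yF_{ic}\le D',\qquad F_{ic}(0,y)=f_{ic}(y).
$$

It sends the *share* $(F_{ic}(\alpha_j,y))_{i\in[E]}$ to Server $j$. In each epoch, a server keeps the first well-formed share that it receives from each client, either here or in step 3 of a check.

**Checking.** For $r=1,\dots,M$, the following check is run.

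1. Each client broadcasts a uniform nonzero *challenge* in $\mathbb K$. Let $\Lambda_r$ be the list of challenges.
2. For each $\gamma\in\Lambda_r$, Client $i$ broadcasts $a_{ic\gamma}=f_{ic}(\gamma)$ for $c\in\mathcal C_i$. We put $a_{ic\gamma}=0$ for $c\in\mathcal C\setminus\mathcal C_i$. Each central $c$ broadcasts the polynomials $\varphi_{ic\gamma}(x)=F_{ic}(x,\gamma)$, of degree at most $T_h$, for all $i$.
3. Each central $c$ sends to every server the list $\Lambda_r$ and, again, that server's share. If Server $j$ receives a list from $c$ and held a share from $c$ before this check began, it sends one *report* to all clients. The report contains the list and the values of the stored share at the listed points. It is *valid* if the list is $\Lambda_r$ and the values are $\varphi_{ic\gamma}(\alpha_j)$ for all $i$ and $\gamma$.
4. For each central $c$, each client $e$ broadcasts the number $n_e(c,r)$ of valid reports on $c$ that it received.

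**Updating the graph.** The following rules are applied for all clients $i,e,e'$, all $c\in\mathcal C$, and all checks and challenges of the epoch.

- (D1) If $\Phi(\gamma,\sum_{c\in\mathcal C}a_{ic\gamma})\ne0$, delete all edges at $i$.
- (D2) If $\varphi_{ic\gamma}(0)\ne a_{ic\gamma}$, delete $\{i,c\}$ when $c\in\mathcal C_i$, and delete all edges at $c$ when $c\notin\mathcal C_i$.
- (D3) If $|n_e(c,r)-n_{e'}(c,r)|>s$, delete $\{e,e'\}$.
- (D4) If $n_e(c,r)<H-2s$ for more than $s$ values of $r$, delete $\{e,c\}$.

An epoch is *quiet* if the graph does not change. There are fewer than $E^2$ edges, so some epoch is quiet. In a quiet epoch, (D4) and $M>sE^2$ give a check $r$ such that

$$
n_e(c,r)\ge H-2s\quad\text{for all }c\in\mathcal C\text{ and all }e\text{ adjacent to }c. \tag{3}
$$

The clients select the first quiet epoch and its first check satisfying (3). The servers do not need to know this selection.

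**Aggregation.** After the last epoch, each server sends every client a copy of all its reports. For each stored share, it also sends the first coordinate of the sum of its $E$ entries at $y=0$.

For each central $c$ of the selected epoch, a client takes $T_h+1$ servers whose reports on $c$ in the selected check were valid. It interpolates their values at the points $\alpha_j$ and evaluates the result at $x=0$. Its output is the sum of these results over $c$.

**Example 1.** Let $E=4$, $H=6$, $s=1$ and $T_h=T_c=2$, as in the first example of [1]. Then $m=4$ and $d=3$, so (1) and (2) hold.

Suppose that $\Gamma$ is the path $1-2-3-4$ with loops, and that Clients 3 and 4 are honest. The cores are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, and $\mathcal C=\{2,3\}$. By (3), Client 3 has seen at least four valid reports on the malicious Client 2. At the opening, Client 4 hears at least three of these servers, which is enough to interpolate. Had Client 1 dealt shares directly, only three valid reports would be guaranteed, and Client 4 might hear just two.

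By Theorem 1, no scheme works if $T_h$ is raised to $3$, although LCM allows this value for semi-honest clients.

## V. Conclusion

We determined exactly how many malicious clients secure aggregation can tolerate with semi-honest servers, pairwise client keys, and link failures that change from phase to phase. A malicious majority is tolerable when the servers that are not curious sufficiently outnumber the failed links per client. Two questions remain open. The first is the gap of $s$ in Corollary 3. The second is whether the threshold can be reached with communication polynomial in $E$ and $p$.

## Appendix

### A. Converse Proof

Let $\mathcal V=\mathbb F^p$, and give all clients independent uniform inputs. For every adversary, (R1) implies two properties:

- (P1) The honest outputs coincide except with probability $\varepsilon$.
- (P2) Each honest output is within total variation $\varepsilon$ of uniform.

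**Necessity of (1).** Suppose $H\le ms$. Partition the servers into possibly empty groups $G_a$, $a\in\mathbb Z_m$, each of size at most $s$.

If $m=2$, let all clients be honest. Connect Client 1 only to $G_0$ and all other clients only to $G_1$. The output of Client 1 is independent of $\boldsymbol g_2$, so it equals $\boldsymbol g_D$ with probability at most $1/2$. Hence $\varepsilon\ge1/2$.

For $m\ge3$, we adapt the covering argument of [20] in the long form used in [21]. Since $\lceil mN/2\rceil\le E$, the clients can be partitioned into nonempty groups $P_a$, $a\in\mathbb Z_m$, with $|P_a|+|P_{a+1}|\ge N$ for all $a$. To do so, alternate the sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, starting with the former, and add leftover clients anywhere.

*The system.* For each $x\in\mathbb Z$, take a copy $P^x$ of $P_{x\bmod m}$ and a copy $G^x$ of $G_{x\bmod m}$. Link $G^x$ to $P^{x+1},\dots,P^{x+m-1}$. Then $P^x$ is linked to one copy of each server outside $G_{x\bmod m}$. All copies run the protocol, with independent tapes and independent uniform inputs.

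To assign keys, choose integers $\delta_{ab}\equiv b-a\pmod m$ with $|\delta_{ab}|<m$, $\delta_{ba}=-\delta_{ab}$ and $\delta_{a,a+1}=1$. For $i\in P_a$ and $i'\in P_b$, the copy of $i$ in $P^x$ shares an independent key with the copy of $i'$ in $P^{x+\delta_{ab}}$.

*Scenario $x$.* We realize this system as a legal execution. The honest clients are $P_x\cup P_{x+1}$, with indices taken modulo $m$, and they play $P^x$ and $P^{x+1}$. The real servers play $G^{x-m+1},\dots,G^x$. The clients in $P_x$ lose their links to $G_x$, and those in $P_{x+1}$ lose their links to $G_{x+1}$. At most $E-N=T_c$ clients remain, and they are malicious.

The adversary simulates all other copies, of which only finitely many matter. This is possible for three reasons:

- The honest clients are linked only to real servers.
- Each real server is linked to at most one copy of each client, and to no other copy of an honest client.
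- Any key shared by an honest client and a simulated copy is a real key known to a malicious client.

*The contradiction.* Let $Y_x$ be the output of a fixed client in $P^x$, and put $n=(R+2)m$. Applying (P1) in scenarios $0,\dots,n-1$ gives $\Pr[Y_0=Y_n]\ge1-n\varepsilon$.

In one phase, information moves between copies whose indices differ by less than $m$. Hence $Y_n$ depends only on the inputs, tapes and keys of copies with index at least $2m$. In scenario 0, the adversary samples all of these itself.

We can therefore fix its coins so that $Y_n$ is a constant $\boldsymbol y$ and $\Pr[Y_0=\boldsymbol y]\ge1-n\varepsilon$. By (P2), this probability is at most $1/2+\varepsilon$. Thus $\varepsilon\ge1/(2n+2)$.

**Necessity of (2).** Suppose $E\ge2N$ and $H\le ds+T_h$, so that $d\ge3$. We build a chain of executions and apply Cleve's stopping argument [12] to its two ends.

Partition the clients into nonempty groups $P_0,\dots,P_d$ with $|P_x|+|P_{x+1}|\ge N$. The sizes $1,N-1,1,N-1,\dots$ use exactly $E$ clients if $N\mid E$, and $\lfloor E/N\rfloor N+1\le E$ clients otherwise. Leftover clients are added anywhere. Partition the servers into groups $G_1,\dots,G_{d-1},G_*$ of size at most $s$, and a group $G_{\rm cur}$ of size at most $T_h$.

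*The system.* It contains every client once. The servers in $G_*\cup G_{\rm cur}$ appear once and are linked to all clients. For $1\le x\le d-1$, the group $G_x$ has two copies with independent tapes. The *left* copy is linked to $P_0,\dots,P_{x-1}$, and the *right* copy to $P_{x+1},\dots,P_d$.

*Scenario $x$, for $0\le x\le d-1$.* The honest clients are $P_x\cup P_{x+1}$, and the curious servers are $G_{\rm cur}$. The real group $G_z$ plays its right copy if $z\le x$, and its left copy if $z>x$. The remaining copies are linked only to malicious clients, so the adversary can simulate them. An honest client in $P_z$ loses only its links to $G_z$, and loses none if $z\in\{0,d\}$. Thus each scenario is a legal execution that realizes the system.

*Stopping.* In scenario 0 or $d-1$, to *stop after phase $t$* means the following. From phase $t+1$ on, the malicious clients are silent, and each honest client loses exactly its links to $G_*$.

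Let $A_t$ be the output of a fixed client in $P_0$ when scenario 0 is stopped after phase $t$. Let $B_t$ be the output of a fixed client in $P_d$ when scenario $d-1$ is stopped after phase $t$. Both are functions of the inputs, keys and tapes of the system.

The value $B_t$ is determined by the states, after phase $t$, of $P_{d-1}$, $P_d$, the right copies and $G_{\rm cur}$. In scenario 0 these nodes are malicious, simulated or curious, because $d\ge3$. By rushing, the adversary there can compute $B_t$ before it acts in phase $t$. Symmetrically, the adversary of scenario $d-1$ can compute $A_t$.

Fix $\mathcal Y\subseteq\mathbb F^p$ of density $\theta\in[1/3,1/2]$. Let $a_t$ and $b_t$ be the indicators of $A_t\in\mathcal Y$ and $B_t\in\mathcal Y$. By (P2), both have expectation within $\varepsilon$ of $\theta$.

For $1\le t\le R$, consider the adversary in scenario 0 that stops after phase $t$ if $b_t=1$, and after phase $t-1$ otherwise. The honest output lies in $\mathcal Y$ with probability $\mathbb E[a_{t-1}]+\mathbb E[b_t(a_t-a_{t-1})]$. So (P2) gives

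$$
\mathbb E[b_t(a_t-a_{t-1})]\le2\varepsilon .
$$

Likewise, consider the adversary in scenario $d-1$ that stops after phase $t$ if $a_{t-1}=1$, and after phase $t-1$ otherwise. It gives

$$
\mathbb E[a_{t-1}(b_t-b_{t-1})]\le2\varepsilon .
$$

Adding these inequalities over all $t$, we have

$$
\mathbb E[a_Rb_R]-\mathbb E[a_0b_0]\le4R\varepsilon. \tag{4}
$$

By (P1) in the $d$ scenarios, $\Pr[A_R\ne B_R]\le d\varepsilon$. Hence $\mathbb E[a_Rb_R]\ge\theta-(d+1)\varepsilon$.

By (R2), $A_0$ is the sum of the inputs of $P_0\cup P_1$, and $B_0$ is the sum of the inputs of $P_{d-1}\cup P_d$, each except with probability $\varepsilon$. These two sums are independent and uniform, so $\mathbb E[a_0b_0]\le\theta^2+2\varepsilon$.

Substituting in (4) gives $2/9\le\theta(1-\theta)\le(4R+d+3)\varepsilon$. ∎

**Fixed tables.** The proof for (1) uses a fixed table in each scenario. If $H\le(d-1)s+T_h$, take $G_*=\emptyset$ in the proof for (2), and leave the table unchanged upon stopping. The rest of that proof applies verbatim, which completes Corollary 3. ∎

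### B. Proof of Security

We analyze CLS. Let $\mathcal A(c,r)$ be the set of servers that send a valid report on $c$ in check $r$ of a given epoch. A server sends the same report to all clients, so

$$
|\mathcal A(c,r)|-s\le n_e(c,r)\le|\mathcal A(c,r)|\quad\text{for every honest }e. \tag{5}
$$

**Honest edges survive.** We argue by induction on the epoch. An honest $i$ has $\mathcal C_i\ne\emptyset$ and $\Phi(y,f_i(y))=0$, so (D1) does not apply to it. Rule (D2) deletes only edges with a malicious end. By (5), so does (D3).

For (D4), let $c$ be honest and central. Let $U_0$ be the set of servers that $c$ reaches when dealing, and $U_r$ the set that it reaches in step 3 of check $r$. Since $|U_0|\ge H-s$, at most $s$ checks reach a server that was not reached earlier. In every other check, $U_r\subseteq\mathcal A(c,r)$, and (5) gives $n_e(c,r)\ge H-2s$ for every honest $e$. Hence (D4) deletes no edge with both ends honest.

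**Enough shares are valid.** Let $r$ be the selected check, and let $c\in\mathcal C$. Some core in $\mathcal W$ consists of honest clients. So there is a walk $c,e_1,\dots,e_k$ in $\Gamma$ with $1\le k\le d-2$ and $e_k$ honest, where we use the loop if $c$ itself is honest.

By (3), $n_{e_1}(c,r)\ge H-2s$. Since the epoch is quiet, (D3) shows that each further step lowers the count by at most $s$. By (5),

$$
|\mathcal A(c,r)|\ge H-(d-1)s\ge T_h+s+1. \tag{6}
$$

Therefore every honest client hears at least $T_h+1$ members of $\mathcal A(c,r)$ at the opening.

**Valid shares define admissible inputs.** Consider the start of any check, and let $(S_{icj}(y))_i$ be the share that Server $j$ holds from $c$, if any. For each $c\in\mathcal C$, choose a set $\mathcal B_c$ of $T_h+1$ servers holding such a share. Let $\hat F_{ic}(x,y)$ be the polynomial of $x$-degree at most $T_h$ that interpolates their shares.

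The *test polynomials* are the coordinates of the following expressions, over all possible choices of the sets $\mathcal B_c$:

$$
\hat F_{ic}(\alpha_j,y)-S_{icj}(y)\quad\text{for all }i,c\text{ and all holders }j, \tag{7}
$$

$$
\hat F_{ic}(0,y)-f_{ic}(y)\quad\text{for honest }i\text{ and all }c, \tag{8}
$$

$$
\Phi\Big(y,\sum_{c\in\mathcal C}\hat F_{ic}(0,y)\Big)\quad\text{for all }i. \tag{9}
$$

Their number and degrees are bounded independently of $\mathbb K$. They are fixed before the challenges of the check are drawn.

Fix an honest client. Let BAD be the event that, in some check, its challenge is a root of a nonzero test polynomial of that check. A union bound gives $\Pr[\mathrm{BAD}]=O(1/|\mathbb K|)$.

Assume that BAD does not occur. In the selected check, let $\gamma$ be this client's challenge, and let $\mathcal B_c$ consist of the first $T_h+1$ servers of $\mathcal A(c,r)$. The polynomials $\hat F_{ic}(x,\gamma)$ and $\varphi_{ic\gamma}(x)$ agree at $T_h+1$ points, so they are equal. Thus (7) vanishes at $\gamma$ for $j\in\mathcal A(c,r)$.

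In a quiet epoch, neither (D1) nor (D2) is triggered. Indeed, (D1) can be triggered only if $\mathcal C_i\ne\emptyset$, because $Z(0)=0$. Every central client has a loop. So either rule would delete an existing edge. It follows that (8) and (9) also vanish at $\gamma$. Since BAD does not occur, all these polynomials vanish identically.

Let $\hat{\boldsymbol g}_i$ be the first coordinate of $\sum_c\hat F_{ic}(0,0)$. We obtain three conclusions:

- By (9) at $y=0$, we have $\hat{\boldsymbol g}_i\in\mathcal V$ for all $i$.
- By (8), we have $\hat{\boldsymbol g}_i=\boldsymbol g_i$ for honest $i$.
- By (6) and (7), every honest client outputs $\sum_i\hat{\boldsymbol g}_i$.

Suppose now that the malicious clients are silent. Their counts are read as zero, so (D4) deletes the loop of any of them that is central. In a quiet epoch, all central clients are therefore honest, and they use zero pieces for the silent clients. This proves (R2).

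**Privacy.** Fix the adversary's coins. Add all broadcasts and all reports to its view, and let $V_0$ be the view before the opening. We claim that the law of $V_0$ does not depend on the honest inputs, and that the law of the full view depends only on their sum.

Take honest inputs $(\boldsymbol g_i)$ and $(\boldsymbol g_i')$, and a value $v$ of $V_0$. The value $v$ determines the graph and the challenges in every epoch. An *outcome* lists the keys and all random choices of honest clients. Each choice is uniform on a set whose size is determined by $v$. So all outcomes producing $v$ have the same probability, under either input. It suffices to give a bijection between the outcomes producing $v$ under the two inputs.

In each epoch, let $c^*$ be the first honest central client. Choose $\lambda(y)$ of degree at most $D$, with $\lambda(0)=1$, vanishing at all challenges of the epoch. Choose $\mu(x)$ of degree at most $T_h$, with $\mu(0)=1$, vanishing at $\alpha_j$ for all curious servers $j$.

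For every honest $i$, replace $u_i$ by $u_i+(\boldsymbol g_i'-\boldsymbol g_i)\lambda$, and let $\Delta_i(y)$ be the resulting change in $f_i$. The challenges are nonzero, so both coordinates of $\Delta_i$ vanish at all of them. Make three further changes:

- Add $\Delta_i(y)$ to $f_{ic^*}$.
- Add $\mu(x)\Delta_i(y)$ to $F_{ic^*}$.
- If $i\ne c^*$, change the one-time pad between $i$ and $c^*$ so that the ciphertext stays the same.

This map preserves the pieces sent to malicious clients, all ciphertexts, the shares of curious servers, and all evaluations at challenges. By induction on the phases, the new outcome again produces $v$. Exchanging the two inputs gives the inverse map.

At the opening, the value sent by Server $j$ for $c^*$ changes by $\mu(\alpha_j)\sum_{i\text{ honest}}(\boldsymbol g_i'-\boldsymbol g_i)$, and nothing else changes. This change is zero when the two sums agree, which proves the claim.

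**Simulation.** For malicious $i$, the value $\hat{\boldsymbol g}_i$ is a function of $V_0$. It is determined by the pieces that $i$ delivered to honest central clients and the shares that malicious central clients delivered to servers.

The simulator samples $V_0$ using zero honest inputs. It submits the values $\hat{\boldsymbol g}_i$, replacing an inadmissible value by $\boldsymbol 0$. From $\boldsymbol g_D$ it computes the honest sum. It then samples the rest of the view conditionally on $V_0$, using any admissible honest inputs with that sum. If no client is malicious, the adversary sees only what the curious servers send at the opening, which is determined by $V_0$.

By the claim, the simulated view has exactly the real law. Outside BAD, the honest outputs equal the ideal ones. Hence CLS is $O(1/|\mathbb K|)$-robust, and its number of phases does not depend on $\mathbb K$. ∎

### C. Proof of Lemma 1

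**Private channels.** The sender encrypts with an unused part of the pairwise key and asks all servers to forward the ciphertext. The recipient takes the copy from the first server that delivers one. If both clients are honest, at least $H-2s\ge1$ copies arrive.

**Grades.** To send the bit $1$, a client notifies all servers. To send $0$, it does nothing. Notified servers inform all clients. A receiver that is informed by $n$ servers takes the *grade*

$$
\ell=\min\{\lceil n/s\rceil,\,m-1\}.
$$

The counts of two honest receivers differ by at most $s$, so their grades differ by at most one. If an honest sender holds $0$, every honest grade is $0$. If it holds $1$, then $n\ge H-2s>(m-2)s$, and every honest grade is $m-1$.

**Broadcast.** The passage from grades to broadcast follows Considine *et al.* [13], and we include it for completeness. For each set $S$ of at least $N$ clients and each sender in $S$, we construct a bit protocol with two properties:

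- (V) If the sender is honest, all honest members of $S$ output its bit.
- (C) If $S$ has at least $N$ honest members, they all output the same bit.

The sender distributes its bit by grades, outputs that bit, and takes no further part. If $|S|=N$, each receiver outputs $1$ exactly when its grade is positive. Then (V) holds, and (C) follows from (V).

If $|S|>N$, let $S'$ be $S$ without the sender. Each member of $S'$ announces its grade bit by bit, using the protocol for $S'$. Each receiver then partitions $S'$ into sets $L_0,\dots,L_{m-1}$ according to the announced grades, reading invalid grades as $0$. A receiver with grade $\ell$ outputs $0$ exactly when

$$
|S'\setminus L_0|\le T_c\quad\text{and}\quad|L_k|+|L_{k+1}|\ge N\ \text{ for all }0\le k<\ell. \tag{10}
$$

By (V) for $S'$, every honest receiver places all honest members according to their true grades.

If an honest sender holds $0$, then (10) holds for every honest receiver. If it holds $1$, then $\ell=m-1$ and $|S'\setminus L_{m-1}|\le T_c$. In this case (10) would give

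$$
(m-1)N\le\sum_{k=0}^{m-2}\big(|L_k|+|L_{k+1}|\big)=|S'\setminus L_{m-1}|+|S'\setminus L_0|\le2T_c .
$$

This contradicts $(m+1)N>2E$, which proves (V).

For (C), we may assume that the sender is malicious. Then $S'$ has at least $N$ honest members, and by (C) for $S'$ they all obtain the same partition. Honest receivers with equal grades decide alike. If grades $k$ and $k+1$ both occur among them, then $L_k\cup L_{k+1}$ contains all of them. The extra condition for grade $k+1$ in (10) then holds, so the decisions again agree.

Taking $S=[E]$ gives broadcast of a bit. The guarantees hold for all failure tables, so the bits of a string can be sent in parallel. A silent sender behaves exactly like an honest sender of zeros. ∎

### D. Proof of Lemma 2

Let $W_0\in\mathcal W$. If a core is $k$ steps from $W_0$ under the neighbor relation, then any client of $W_0$ reaches it in at most $k$ edges of $\Gamma$, by passing through the successive intersections. So if all cores in $\mathcal W$ are within $d-2$ steps of $W_0$, every member of $W_0$ is central.

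Otherwise, there is a shortest path of cores $W_0,W_1,\dots,W_{d-1}$. Put $q=\lfloor E/N\rfloor\ge2$, so that $d-1\ge2q-2$. The $q$ cores $W_0,W_2,\dots,W_{2q-2}$ are pairwise disjoint and leave fewer than $N$ clients uncovered. Hence every core meets one of them.

Take $c\in W_0\cap W_1$. Every member of $W_k$ is within distance $\max\{k,1\}$ of $c$. There are two cases.

- If $N\nmid E$, then $d-2=2q-2$. Every core meets some $W_{2i}$ with $2i\le d-2$, so $c$ is central.
- If $N\mid E$, then $d-2=2q-3\ge1$, and the $q$ disjoint cores cover all clients. Any core either meets some $W_{2i}$ with $2i\le2q-4$, or equals $W_{2q-2}$ and hence meets $W_{2q-3}$. In both situations it has a member within distance $d-2$ of $c$, so $c$ is central. ∎
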